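# Optimality of the Bootstrap with Larger Resample Size for Extremes of Monotone Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a residual bootstrap series of length $N$, built from $n$ observations, reproduces the law of the maximum of a true series of length $N$. The dynamics are parametric, have short memory, and are monotone in each innovation, as in ARMA, GARCH(1,1) and contracting monotone autoregressions. The innovation density is unknown, apart from smoothness and moment conditions. For $N$ at most polynomial in $n$, we give a necessary and sufficient condition for consistency, and show that when it fails no estimator is locally uniformly consistent. The bootstrap also attains the best local rate, up to an arbitrarily small power of $n$, whenever that rate dominates the error from fitting the dynamics. For GARCH(1,1) with sufficiently light-tailed innovations, the bootstrap remains consistent as long as $\log N=o(\sqrt n)$, and no locally uniformly consistent estimator goes further.

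**Keywords:** Residual bootstrap; resample size; extreme values; local minimax rate; GARCH process; nonlinear autoregressive process.

## 1 Introduction

A record of $n$ observations is often used to judge how large a series may become over a much longer period $N$. One way to do this is to fit a model, resample the residuals, and run the fitted recursion for $N$ steps. In finance this is called filtered historical simulation (Barone-Adesi et al. (1999)).

Classical theory discourages the practice. The maximum is a standard example of bootstrap failure (Bickel & Freedman (1981)), and the usual remedy is a resample size $N=o(n)$. See Swanepoel (1986), Deheuvels et al. (1993) and Bickel & Sakov (2008), and Athreya et al. (1999) for dependent data.

Chang & Politis (2011) went in the other direction. They used a residual bootstrap series of length beyond $n^{5/2}$ to estimate a marginal density at the root-$n$ rate, which is also the rate of the convolution estimators of Schick & Wefelmeyer (2007) and Truquet (2019). A long resample can thus be more useful than the empirical distribution of the data. An absolute error of order $n^{-1/2}$, however, says nothing about the events of probability $1/N$ that such a series displays.

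The closest work we know on such events is Huang et al. (2024). They show that truncating the summands affects the tail of an iid sum much more for heavy than for light tails, and deduce heuristic sample size requirements. Rootzén (1986) describes how the innovations of a moving average produce its extremes. Berkes et al. (2003a) estimate the tail exponent of a GARCH(1,1) process at the root-$n$ rate. None of these papers determines when a long resample is valid, or whether another method could do better.

We answer both questions for models that are monotone in each innovation. For polynomial $N$, the bootstrap is consistent exactly when the innovations that produce the maximum are individually common in a sample of size $n$, however rare their combination. If they are not, no estimator is locally uniformly consistent. The criterion resembles that of Chatterjee & Diaconis (2018) for importance sampling, and Beran (1997) links bootstrap success to local uniformity in parametric models.

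Section 2 gives the criterion and the rate. Section 3 treats GARCH(1,1), where $N$ can be far larger than any power of $n$. Section 4 computes the rate for ARMA and nonlinear AR(1) models, and section 5 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2 Resample Size for Extremes

### 2.1 The bootstrap

Let $X_1,\dots,X_n$ be observed from a stationary process
$$X_t=\varepsilon_t+\Phi(\varepsilon_{t-1},\varepsilon_{t-2},\dots),\qquad \varepsilon_t\text{ iid with law }F\text{ and density }f.\tag{1}$$
Put $k=\lceil\log^2n\rceil$. Fit the model and compute residuals $\hat\varepsilon_i$ for $k<i\le n$. Draw iid uniform indices $I_t$ from this range, and let $X_t^*$ be the stationary solution of the fitted recursion driven by $\hat\varepsilon_{I_t}$. We estimate
$$H_N(x)=P\Big(\max_{1\le t\le N}X_t\le x\Big)\qquad\text{by}\qquad H_N^*(x)=P^*\Big(\max_{1\le t\le N}X^*_t\le x\Big),$$
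and measure errors in the supremum norm $\|\cdot\|$.

Write $P_G$ and $H_N^G$ when the innovation law is $G$. A sequence $G_n$ is *local* if
$$dG_n/dF\le2,\qquad \chi_n^2:=\int(dG_n/dF-1)^2\,dF=O(1/n).$$
An estimator $\hat H$ is *locally consistent* if $\|\hat H-H_N^{G_n}\|\to0$ in $P_{G_n}$-probability for every local sequence. We put no centering or scaling constraint on $G_n$. In ARMA models with an intercept, and in GARCH models, the usual constraints can be restored by reparametrization.

### 2.2 Consistency and optimality

Let $U(y)=\min\{F(y),1-F(y)\}$, and let $T$ be the time of the maximum of $X_1,\dots,X_N$. Define
$$V_n=n\min_{0\le j<k}U(\varepsilon_{T-j}),\qquad r_n=E(1+V_n)^{-1/2}.\tag{2}$$
Thus $V_n$ takes the rarest innovation leading up to the maximum, and gives the expected number of innovations lying beyond it in a sample of size $n$.

**Theorem 2.1.** *Assume the conditions in Section 6.1, and let $N$ be bounded by a power of $n$. The following are equivalent.*

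(i) *$\|H_N^*-H_N\|\to0$ in probability.*

(ii) *$V_n\to\infty$ in probability.*

(iii) *Some estimator of $H_N$ is locally consistent.*

*When they hold, $H_N^*$ is locally consistent.*

Since $P(V_n\le K)\le2K(N+k)/n$, the choice $N=o(n)$ always works. For iid data, (ii) is equivalent to $N=o(n)$, which recovers the classical rule.

In the next theorem, $n^{-\gamma}$ is the fitting error in condition (B). In our examples $\gamma$ may be arbitrarily close to $1/2$ if the innovations have all moments.

**Theorem 2.2.** *Make the assumptions of Theorem 2.1.*

(a) *For every $\eta>0$ and every local sequence, including $G_n=F$,*
$$\|H_N^*-H_N^{G_n}\|=O_{P_{G_n}}\big(r_n^{1-\eta}+n^{-\gamma+\eta}\big).$$

(b) *If $r_n\ge n^{-1/2}\log^3n$, there are a local sequence $G_n$ and $c>0$ such that every estimator, even one that knows $\Phi$, satisfies*
$$\liminf_n\max_{G\in\{F,G_n\}}P_G\Big(\|\hat H-H_N^G\|\ge\frac{c\,r_n}{\log^2(e/r_n)}\Big)>0.$$

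Whenever $r_n\ge n^{-\gamma}$, the two bounds agree up to an arbitrarily small power of $n$. The bootstrap achieves this with no threshold, bandwidth or tail model.

## 3 GARCH(1,1)

Let
$$R_t=\sigma_tZ_t,\qquad\sigma_t^2=\omega+\alpha R_{t-1}^2+\beta\sigma_{t-1}^2,\qquad\omega,\alpha,\beta>0,\tag{3}$$
with $Z_t$ iid. Put $A_t=\alpha Z_t^2+\beta$, and suppose that $EA_t^\xi=1$ for some $\xi>0$. Then $X_t=\log R_t^2$ has the form (1) with $\varepsilon_t=\log Z_t^2$. Estimating $H_N$ is the same as estimating the law of $\max_{t\le N}|R_t|$. We consider two cases.

**(G.1)** $EA_t^{b\xi}<\infty$ for some $b>2$. Put $h_n=n^{1/2}$.

**(G.2)** $P(A_t^\xi>y)\asymp y^{-b}$ as $y\to\infty$, for some $1<b<2$. Put $h_n=n^{1-1/b}$.

**Theorem 3.1.** *In model (3), let $\log Z_t^2$ satisfy (F), let the parameter estimator be root-$n$ consistent, and assume (G.1) or (G.2). Let $N=N(n)$ be arbitrary.*

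(a) *If $\log N=o(h_n)$, then $H_N^*$ is locally consistent.*

(b) *Otherwise, no estimator is locally consistent.*

(c) *If $N$ is bounded by a power of $n$, then $\|H_N^*-H_N\|=O_P(n^\eta/h_n)$ for every $\eta>0$.*

Gaussian innovations satisfy (G.1). The bootstrap is then nearly root-$n$ consistent at every polynomial resample size, and consistent for $N=\exp(o(\sqrt n))$. Student innovations with $\nu\ne4\xi$ degrees of freedom give $h_n=n^{\min(1/2,\,1-2\xi/\nu)}$.

The explanation is that a GARCH extreme comes from a long run of moderately large innovations, of which the sample contains many.

## 4 Application: ARMA and Nonlinear AR(1) Extremes

Suppose that, for some $\lambda>0$ and $p>1$,
$$-\log P(\varepsilon_t>y)\sim-\log P(\varepsilon_t<-y)\sim\lambda y^p\qquad(y\to\infty).\tag{4}$$
For an ARMA process, let $c_j$ be the moving average coefficients. For $X_t=g(X_{t-1})+\varepsilon_t$, assume $g(x)=ax+o(|x|)$ as $|x|\to\infty$, and put $c_j=a^j$. With $q=p/(p-1)$, define $\kappa=\sum_{j\ge0}|c_j|^q/\max_j|c_j|^q$ and
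$$\zeta(\tau)=\min\Big\{s_1+s_2-\tau+\tfrac12(1-s_1)_+:\ s_1,s_2\ge0,\ \ s_1^{1/p}+(\kappa-1)^{1/q}s_2^{1/p}\ge\kappa^{1/q}\tau^{1/p}\Big\}.\tag{5}$$

**Theorem 4.1.** *In either model, assume (F), (4) and the conditions in Section 6.2. Let $N=n^{\tau+o(1)}$. If $0<\tau<\kappa$, then $0<\zeta(\tau)<1/2$ and $r_n=n^{-\zeta(\tau)+o(1)}$. Hence the bootstrap attains the optimal local rate exponent $\zeta(\tau)$. If $\tau>\kappa$, no estimator is locally consistent.*

For $p=2$ and $\kappa>1$, solving (5) gives
$$\zeta(\tau)=\begin{cases}\dfrac12-\dfrac{\tau}{\kappa+1},&\tau\le\dfrac{(\kappa+1)^2}{4\kappa},\\[2ex]\dfrac{(\sqrt\kappa-\sqrt\tau)^2}{\kappa-1},&\dfrac{(\kappa+1)^2}{4\kappa}\le\tau<\kappa.\end{cases}$$
A similar change of regime occurs for sums of random exponentials (Ben Arous et al. (2005)). A Gaussian AR(1) has $\kappa=1/(1-a^2)$. A resample of the length $n^{5/2}$ simulated by Chang and Politis therefore has the right maximum if $a^2>3/5$, and the wrong one if $a^2<3/5$.

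Their nonlinear example $g(x)=\phi\arctan x$ has $\kappa=1$, so the exponent leaves the case $N=n$ undecided. Theorem 2.1 settles it for $0<|\phi|<1$ and normal mixture errors.

**Theorem 4.2.** *In the nonlinear AR(1) model of Theorem 4.1, let $g$ be strictly monotone. Suppose that $P(\varepsilon_t>y+\eta)/P(\varepsilon_t>y)\to0$ as $y\to\infty$, for every $\eta>0$. Then $H_N^*$ is locally consistent whenever $N=O(n)$.*

## 5 Conclusions

For the monotone models considered here, and polynomial resample sizes, the residual bootstrap estimates the law of the maximum whenever any method can do so locally uniformly. The permissible length depends on how extremes arise. It is $o(n)$ for iid data, a power of $n$ for the light-tailed linear models of section 4, and $\exp(o(\sqrt n))$ for Gaussian GARCH(1,1).

The results are asymptotic and assume correctly specified dynamics, to which extremes can be very sensitive (Drees (2008)). Condition (ii) cannot be confirmed from the data alone, because innovation mass of order $o(1/n)$ goes unobserved. Nonmonotone dynamics and the boundary $b=2$ in section 3 are not covered.

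## 6 Appendix A: Technical conditions

### 6.1 General model

A sequence is *negligible* if it is $O(n^{-m})$ for every $m$, or $O_P(n^{-m})$ if it is random.

**(F)** $f$ is positive and absolutely continuous, $E\varepsilon_t^2<\infty$, and $E|(f'/f)(\varepsilon_t)|^r<\infty$ for all $r>0$.

**(M.1)** There are Borel functions $\varphi_n$, monotone in either direction in each argument, with the following property. If
$$Y_t=\varepsilon_t+\varphi_n(\varepsilon_{t-1},\dots,\varepsilon_{t-k+1}),$$
then $P_{G_n}(|X_t-Y_t|>n^{-m})$ is negligible for every $m$ and every local sequence.

**(M.2)** For every local sequence, the law of $(X_1,\dots,X_n)$ changes by $o(1)$ in total variation if the innovations with $t\le0$ are drawn from $G_n$ instead of $F$.

**(B)** Let $Y_t^\circ$ be $Y_t$ computed from the resampled true innovations $\varepsilon_{I_t},\varepsilon_{I_{t-1}},\dots$. For some $\gamma\in(0,1/2)$, the probability $P^*(|X_t^*-Y_t^\circ|>n^{-\gamma})$ is negligible.

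Condition (F) holds for finite normal mixtures and for the Laplace, logistic and Student laws. It also holds for $\log Z^2$ when $Z$ is normal or Student.

### 6.2 Specific models

Assume (F), and let $\hat\theta$ be a root-$n$ consistent estimator of the parameter $\theta$. Section 7.5 verifies (M.1), (M.2) and (B) in the following cases.

**ARMA.** The model is causal and invertible, and $E|\varepsilon_t|^r<\infty$ for some $r>2$. Any $\gamma<1/2-1/r$ is allowed.

**Nonlinear AR(1).** The function $g=g_\theta$ is monotone. For $\theta'$ near $\theta$, $g_{\theta'}$ is Lipschitz with constant $\rho<1$, and $|g_{\theta'}(x)-g_\theta(x)|\le C|\theta'-\theta|(1+|x|)$. The moment condition and $\gamma$ are as for ARMA.

**GARCH(1,1).** Model (3) holds with $EA_t^\xi=1$. Any $\gamma<1/2$ is allowed.

In each case the residuals may be shifted by a common amount $O_P(n^{-1/2})$, as in the usual centering or standardization.

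## 7 Appendix B: Proofs

### 7.1 Preliminaries

Put $M=\max_{1\le t\le N}Y_t$ and $\Psi_x(G)=P_G(M>x)$. Let $F_n$ be the empirical law of the true innovations $\varepsilon_i$, $k<i\le n$. The constants $C$ and $c$ may change from line to line.

For a local sequence, the Cauchy–Schwarz inequality and (M.2) give
$$P_{G_n}(\mathcal E)^2\le e^{n\chi_n^2}\{P(\mathcal E)+o(1)\}$$
uniformly over events $\mathcal E$ determined by the data. Bounds in probability for statistics therefore carry over from $P$ to $P_{G_n}$.

Put $\Delta_n=\|H_N^{G_n}-H_N\|$ and take $\mathcal E=\{\|\hat H-H_N^{G_n}\|<\Delta_n/2\}$. This gives Le Cam's two-point bound
$$\liminf_n\max_{G\in\{F,G_n\}}P_G\big(\|\hat H-H_N^G\|\ge\Delta_n/2\big)>0.\tag{6}$$

**Lemma 7.1.** *For polynomial $N$, replacing $X_t$ by $Y_t$ changes $H_N^{G_n}$ negligibly, and changes $T$ with negligible probability. Moreover, for every $\eta>0$,*
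$$\|H_N^*-H_N\|=\sup_x|\Psi_x(F_n)-\Psi_x(F)|+O_P(n^{-\gamma+\eta}).$$

*Proof.* Hölder's inequality, applied to $f(y)=-\int_y^\infty f'$, gives $f\le C_r(1-F)^{1-1/r}$ for every $r>1$. In particular $f$ is bounded. Hence $Y_t$, and $Y_t-Y_s$ for $t>s$, have bounded densities under $G_n$. The first two claims follow from (M.1) and union bounds.

Put $u=P(Y_t>x)$. By Jensen's inequality, the density of $Y_t$ at $x$ is at most $C_ru^{1-1/r}$. The $Y_s$ with $s\equiv t\pmod k$ are independent, so the density of $M$ is at most
$$C_rNu^{1-1/r}e^{-u(N/k-2)}\le CkN^{1/r}.$$
By (B), the maxima of $X_t^*$ and $Y_t^\circ$ differ by at most $n^{-\gamma}$, except with negligible bootstrap probability. Taking $r$ large proves the last claim. □

Fix $0<v<1/2$, and let $w$ be one of the weights
$$w_1(u)=(1+nu)^{-v},\qquad w_2(u)=n^{-1/2}u^{v-1}.$$
Put $\delta(y)=w(U(y))$ and $\bar\delta=\int\delta\,dF$. For $L\ge2$, call $G$ *$L$-close* if
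$$|G(J)-F(J)|\le L\,F(J)\,w(F(J))$$
for every half-line $J$. Write $\nu\preceq\nu'$ if $\nu(J)\le\nu'(J)$ for all half-lines, both left and right. Since $\delta\ge w(F(J))$ on $J$, an $L$-close law satisfies
$$(1-L\delta)_+F\preceq G\preceq(1+L\delta)F.\tag{7}$$

The next lemma is a standard weighted empirical bound; compare Mason (1983).

**Lemma 7.2.** *For any continuous $F$, the law $F_n$ is $L$-close with probability at least $1-C/L$. The members of a local sequence are $L$-close for some fixed $L$.*

*Proof.* On either family of half-lines, $F_n(J)/F(J)$ is a nonnegative reverse martingale in $u=F(J)$. It has mean 1 and variance at most $2/(nu)$. Doob's inequality on dyadic ranges bounds the probability of a failure with $u\ge1/n$ by
$$CL^{-2}\sum_{1\le2^i\le n}\frac{2^i}{n\,w(2^{-i})^2}\le CL^{-2}.$$
For $u<1/n$ we have $w\ge1/2$, and the ratio ever exceeds $L/2$ with probability at most $2/L$.

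For a local sequence, $|G_n(J)-F(J)|\le\min\{u,\chi_n\sqrt u\}\le Cu\,w(u)$. □

### 7.2 Comparison of innovation laws

The *window* of $Y_t$ is $\{t-k+1,\dots,t\}$. We attach a binary mark to each innovation, so that the pairs (value, mark) are iid. A window is marked if it contains a marked position.

Let $M^0$ and $M^1$ be the maxima of $Y_t$ over unmarked and marked windows, with $\max\emptyset=-\infty$. The law of $M^0$ depends only on the subprobability $\nu=P(\text{value}\in\cdot\,,\text{ unmarked})$. We extend the notation by setting $\Psi_x(\nu)=P(M^0>x)$.

**Lemma 7.3.** *If $\nu\preceq\nu'$, then $\Psi_x(\nu)\le\Psi_x(\nu')$.*

*Proof.* Change the law of one position $i$ at a time, conditioning on all the others. If an unmarked window that avoids $i$ exceeds $x$, the change has no effect. Otherwise, by monotonicity, $M^0>x$ exactly when $i$ is unmarked and its value lies in a certain union of half-lines. That set is a disjoint union of at most two half-lines, so its measure does not decrease. □

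**Lemma 7.4.** *Let $G$ be $L$-close.*

(a) *For either weight and any $N$ and $k$,*
$$|\Psi_x(G)-\Psi_x(F)|\le kL\bar\delta+N\Gamma_x(L),\qquad\Gamma_x(L)=E\Big[\prod_{j<k}\{1+L\delta(\varepsilon_{t-j})\}-1;\ Y_t>x\Big].$$

(b) *For $w=w_1$, polynomial $N$ and $0<\eta<1$,*
$$\sup_x|\Psi_x(G)-\Psi_x(F)|\le C_L\big\{E(1+V_n)^{-v}+kn^{-v(1-\eta)}\big\}.$$

*Proof.* (a) Mark $F$-values with probability $\min(1,L\delta)$. By (7) and Lemma 7.3,
$$\Psi_x(G)\ge\Psi_x(F)-P(M^0\le x<M^1).\tag{8}$$
The last probability is at most $N\Gamma_x(L)$.

Now put $c_0=(1+L\bar\delta)^{-1}$ and $\tilde F=c_0(1+L\delta)F$, which is a probability law. Marks placed independently with probability $1-c_0$ hit a given window with probability at most $kL\bar\delta$. Apply this to a maximizing window of the $G$-series. Since $c_0G\preceq\tilde F$,
$$\Psi_x(G)\le\Psi_x(c_0G)+kL\bar\delta\le\Psi_x(\tilde F)+kL\bar\delta.\tag{9}$$
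Marking the part $c_0L\delta F$ of $\tilde F$ gives $\Psi_x(\tilde F)\le\Psi_x(c_0F)+N\Gamma_x(L)$. As $\Psi_x(c_0F)\le\Psi_x(F)$, this proves (a).

(b) By Lemma 7.1 we may take $T$ to maximize $Y_t$. Put $\Theta=E\min\{1,\sum_{j<k}\delta(\varepsilon_{T-j})\}$. The probability that some window contains $m$ innovations with $U\le n^{-\eta}$ is at most $N(2kn^{-\eta})^m$. This is $O(1/n)$ for a large fixed $m$. Hence
$$\Theta+k\bar\delta\le C\big\{E(1+V_n)^{-v}+kn^{-v(1-\eta)}\big\}.$$
On the event in (8) the maximizing window is marked, so that event has probability at most $L\Theta$. It remains to bound $\Psi_x(\tilde F)$ in (9).

With $\nu=c_0(1-\delta)F$, write
$$\tilde F=\nu+c_0(1+L)\delta F,\qquad F=\nu+c_0(\delta+L\bar\delta)F,$$
and mark the second parts. They have the same mass, and the former is at most $1+L$ times the latter. Couple the two series so that they share their marks and their unmarked values.

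A *cluster* is a maximal chain of marked positions with gaps less than $k$. Each window meets at most one cluster. The probability that some cluster has $m$ or more members is at most $(N+k)\{k(1+L)\bar\delta\}^m$. This is $O(1/n)$ after increasing $m$.

Condition on the marks and the unmarked values, with no cluster that large. The events that a window meeting cluster $i$ exceeds $x$ are independent over $i$. Their probabilities in the two series satisfy $\tilde p_i\le(1+L)^mp_i$. Therefore
$$1-\prod_i(1-\tilde p_i)\le(1+L)^m\min\Big(1,\sum_ip_i\Big)\le2(1+L)^m\Big\{1-\prod_i(1-p_i)\Big\}.$$
Multiply by the indicator of $\{M^0\le x\}$ and take expectations. In the $F$-series the maximizing window is marked with probability at most $\Theta+kL\bar\delta$, so
$$\Psi_x(\tilde F)\le\Psi_x(\nu)+2(1+L)^m(\Theta+kL\bar\delta)+O(1/n).$$
Finally, $\Psi_x(\nu)\le\Psi_x(F)$. □

*Remark.* Keep $U$ and $\delta$ as defined from $F$, and let $F'$ be a law with $dF'/dF\le2$. The argument for the upper bound in (b) applies with $F'$ in place of $F$ whenever $G\preceq(1+L\delta)F'$. The variable $V_n$ is then computed under $F'$.

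**Lemma 7.5.** *Write $F=(1-\pi)G+\pi Q$ and mark the second component. Put $D=\sup_x|\Psi_x(G)-\Psi_x(F)|+6k\pi$. Then for all $x$,*
$$\Psi_x(G)\le\Psi_x(F)+6k\pi,$$
$$P_G(M\le x)P(M^1>x)-6k\pi\ \le\ P(M^1>M^0)\ \le\ \int_0^1\min(1,D/u)\,du+6k\pi.$$
*The integral equals $D\log(e/D)$ if $D\le1$.*

*Proof.* Start with a $G$-series, whose maximum we call $M^G$. Mark positions independently with probability $\pi$, and overwrite them with $Q$-values. Let $M'$ be the maximum over the windows that are disjoint from every marked window. Then $M'\le M^0\le M^G$. All three agree with probability at least $1-3k\pi$, because the marks are independent of the $G$-series.

Given the marks, $M'$ and $M^1$ are independent. Their joint law is thus unchanged if $M'$ is recomputed from a fresh $G$-series. The recomputed value equals the full maximum of that series with probability at least $1-3k\pi$. Hence the law of $(M^0,M^1)$ is within $6k\pi$, in total variation, of the product of the laws of $M^G$ and $M^1$.

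Apply this to the event $\{M^0\le x,\,M^1\le x\}$. It gives the first claim, and also $P_G(M\le x)P(M^1>x)\le D$. Apply it next to $\{M^1>M^0\}$, whose probability under the product law is $\int P(M^1>x)\,P_G(M\in dx)$. Since $M^G$ has a continuous law, both remaining bounds follow. □

### 7.3 Proof of Theorem 2.2

*Proof.* (a) Jensen's inequality gives $E(1+V_n)^{-v}\le r_n^{2v}$. Take $v$ near $1/2$, and apply Lemmas 7.2 and 7.4(b) to both $F_n$ and $G_n$. Then use Lemma 7.1, and transfer the bound from $P$ to $P_{G_n}$.

(b) Let $i_0$ be the least integer with $2^{-i_0}\le r_n/2$. Since
$$r_n\le2^{-i_0}+2\sum_{i=0}^{i_0}2^{-i}P(V_n\le4^i),$$
some $i\le i_0$ satisfies $2^{-i}P(V_n\le4^i)\ge c\,r_n/\log(e/r_n)$.

Mark each innovation having $nU\le4^i$ with probability $2^{-i}$. Let $G_n$ be the law of an innovation given that it is unmarked. Then
$$\pi=\frac{2^{i+1}}n\le\frac8{nr_n},\qquad\chi_n^2\le\frac2{n(1-\pi)^2},$$
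so $G_n$ is local. Moreover,
$$P(M^1>M^0)\ge\frac{c\,r_n}{\log(e/r_n)},\qquad k\pi=O\Big(\frac{r_n}{\log^4n}\Big).$$
Lemmas 7.5 and 7.1 now give $\Delta_n\ge c\,r_n/\log^2(e/r_n)$, and (6) finishes the proof. □

### 7.4 Proof of Theorem 2.1

*Proof.* Condition (ii) says that $r_n\to0$. By Theorem 2.2(a), it implies that the bootstrap is locally consistent, and hence (i) and (iii).

If (ii) fails, pass to a subsequence on which $P(V_n\le K_0)\ge c$ for some $K_0$. The proof of Theorem 2.2(b), applied along this subsequence, rules out (iii).

It remains to rule out (i). Let $F^K$ be $F$ conditioned on $nU>K$. Apply Lemma 7.5, marking all innovations with $nU\le K$. It gives $c_1>0$ such that, for every $K\ge K_0$ and all large $n$,
$$\sup_x\{\Psi_x(F)-\Psi_x(F^K)\}\ge c_1.\tag{10}$$

With probability tending to $e^{-4K}$, no sampled innovation has $nU\le2K$. Given this event, the sample is iid from $F^{2K}$. By Lemma 7.2, with conditional probability at least $1/2$,
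$$F_n(J)\le F^{2K}(J)\{1+L_0w_1(F^{2K}(J))\}$$
for all half-lines, where $L_0$ does not depend on $K$.

Put $u=F(J)$. If $u\le2K/n$, then $F_n(J)=0$. Otherwise $F^K(J)\ge u/2$ and $F^{2K}(J)\le(1+4K/n)F^K(J)$. The function $uw_1(u)$ is increasing, and $w_1(u/2)\le2w_1(u)$. So for large $n$,
$$F_n(J)\le F^K(J)\{1+(4L_0+1)w_1(u)\}.$$
Thus $F_n\preceq\{1+(4L_0+1)\delta\}F^K$.

Under $F^K$ we have $V_n>K$. The remark after Lemma 7.4 therefore gives
$$\Psi_x(F_n)\le\Psi_x(F^K)+CK^{-v}+o(1)$$
uniformly in $x$, with $C$ free of $K$. Choose $K$ with $CK^{-v}<c_1/2$. By (10) and Lemma 7.1, the bootstrap error exceeds $c_1/4$ with probability bounded away from zero. □

### 7.5 Verification of the conditions

*Condition (M.1).* For ARMA, truncate the moving average. For the autoregression, start the recursion from $X_{t-k}=0$. In both cases $E_{G_n}|X_t-Y_t|\le C\rho^k$ for some $\rho<1$.

For GARCH, take
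$$Y_t=\varepsilon_t+\log\Big(\omega\sum_{i=0}^{k-1}A_{t-1}\cdots A_{t-i}\Big).$$
Fix $s=\min(1,\xi/2)$ and $\rho$ with $EA_t^s<\rho<1$. Under any law with $EA_t^s\le\rho$,
$$E(X_t-Y_t)^s\le\rho^k/(1-\rho).\tag{11}$$
By the Cauchy–Schwarz inequality, this applies to a local sequence for large $n$. Monotonicity is clear in all three models.

*Condition (M.2).* In each model, $X_t-\varepsilon_t$ is a function of $X_1,\dots,X_{t-1}$ and a finite-dimensional initial state $S$. For GARCH, $S=\sigma_1^2$. This function is Lipschitz in $S$ with constant $C\rho^t$, for some $\rho<1$. Two initial states thus give laws within total variation $C\|f'\|_1|S-S'|$.

Couple the two pasts so that their last $2k$ innovations agree with probability $1-O(kn^{-1/2})$. Then $S-S'\to0$ in probability, by (M.1).

*Condition (B), ARMA and autoregression.* The largest of the $|X_i|$ and $|\varepsilon_i|$, $i\le n$, is $O_P(n^{1/r})$. Near $\theta$, the ARMA filter, its inverse and their parameter derivatives decay geometrically. For the autoregression we use the assumed bound on $g_{\theta'}-g_\theta$. In both cases
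$$\max_{k<i\le n}|\hat\varepsilon_i-\varepsilon_i|=O_P(n^{1/r-1/2}).$$
By geometric decay or contraction, the same bound holds for $|X_t^*-Y_t^\circ|$, simultaneously for all index sequences.

*Condition (B), GARCH.* Put $\sigma_i^2(\theta')=\sum_{j\ge0}\beta'^j(\omega'+\alpha'R_{i-1-j}^2)$. Let $W_i=1+\sup|\nabla\log\sigma_i^2(\theta')|$, the supremum being over a small neighborhood of $\theta$. As in Berkes et al. (2003b), the inequality $y/(1+y)\le y^{s'}$ gives
$$W_i\le C+C\sum_jj\beta_1^{js'}(1+R_{i-1-j}^2)^{s'}$$
for some $\beta_1<1$ and every $s'\in(0,1)$. So the stationary sequence $W_i$ has all moments, and $W_i$ is independent of $Z_i$. The effect of the starting value of the fitted recursion is negligible for $i>\log^2n$.

Define
$$d_i=|\hat\varepsilon_i-\varepsilon_i|+|\log(\hat\omega/\omega)|+|\log(\hat\alpha/\alpha)|+|\log(\hat\beta/\beta)|.$$
Then $\max_id_i/W_i=O_P(n^{-1/2})$. Hence, for every $\eta>0$,
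$$\max_id_i=O_P(n^{-1/2+\eta}),\qquad E^*[d_I(1+A_I^\xi)]=O_P(n^{-1/2}).\tag{12}$$
The fitted multipliers $\hat A_i=\hat\alpha e^{\hat\varepsilon_i}+\hat\beta$ satisfy $|\log(\hat A_i/A_i)|\le d_i$. So the truncation $Y_t^*$ of $X_t^*$ obeys
$$|Y_t^*-Y_t^\circ|\le D_t:=\sum_{j<k}d_{I_{t-j}}.\tag{13}$$
Also $E^*\hat A_I^s\le\rho$ with probability tending to one, and then (11) applies to $X_t^*-Y_t^*$. This proves (B).

### 7.6 Proof of Theorem 3.1

We use two published facts about the true process. First, $P(X_t>x)\sim ce^{-\xi x}$ as $x\to\infty$, with $c>0$. Second, $\max_{t\le N}X_t-\xi^{-1}\log N$ converges to a nondegenerate Gumbel law. Both are in Mikosch & Stărică (2000), stated for $|R_t|$, and rest on Kesten (1973) and Goldie (1991).

We also need a tail bound that is uniform in the innovation law.

**Lemma 7.6.** *Let $\Pi_i$ be the partial products of iid positive variables $A$. Suppose that $EA^s\le\rho<1$ and $EA^{\xi'}\le1+C_1/k$, where $0<\xi'\le2\xi$ and $k\le\infty$. Then*
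$$P\Big(\sum_{i=1}^k\Pi_i>y\Big)\le Cy^{-\xi'}\qquad(y>0),$$
*where $C$ depends only on $s,\rho,\xi$ and $C_1$.*

*Proof.* The supermartingale maximal inequality gives $P(\sup_{i\le k}\Pi_i>y)\le e^{C_1}y^{-\xi'}$. Suppose that all $\Pi_i\le y$. If, for every $l\ge1$, at most $2^l$ of them exceed $4^{-l}y$, their sum is at most $4y$.

Otherwise, for some $l$, there is a first time $i_1$ with $\Pi_{i_1}>4^{-l}y$, and $\Pi_{i_1+i}/\Pi_{i_1}>4^{-l}$ for some $i\ge2^l$. By the strong Markov property, this has probability at most
$$e^{C_1}(4^{-l}y)^{-\xi'}\,4^{ls}\rho^{2^l}/(1-\rho).$$
Summing over $l$ proves the lemma. □

Since $\alpha Z_t^2\le A_t$, we have $e^{Y_t}\le(\omega/\alpha)\sum_{i=1}^kA_t\cdots A_{t-i+1}$. The hypotheses of the lemma therefore imply $P(Y_t>x)\le Ce^{-\xi'x}$. For $k=\infty$ the same holds for $X_t$.

*Proof of (a).* By passing to subsequences, and using Theorem 2.1 for bounded $N$, we may assume $N\to\infty$. Keep the same residuals, but enlarge the window length to
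$$k=\lceil\log^2n+\log N/\log(1/\rho)\rceil=o(h_n).$$
By (11), truncation changes the maxima by $o_P(1)$ under $F$, under $G_n$ and in the bootstrap.

Under (G.1) take $w=w_2$, and under (G.2) take $w=w_1$, with $v$ close to $1/2$. Then
$$\int(1+A^\xi)\,\delta\,dF=O(1/h_n).\tag{14}$$
In the first case this follows from Hölder's inequality. In the second it follows from $A^\xi\le CU^{-1/b}$ and $v+1/b>1$.

Put $\Lambda=h_n/k$, which tends to infinity. By (14), the law $(1+\Lambda\delta)F/(1+\Lambda\bar\delta)$ satisfies the hypotheses of Lemma 7.6 with $\xi'=\xi$. Also $(1+\Lambda\bar\delta)^k\le C$. Thus $\Gamma_x(\Lambda)\le Ce^{-\xi x}$. The function $\Gamma_x$ is convex and vanishes at zero, so
$$\Gamma_x(L)\le CL\,(k/h_n)\,e^{-\xi x}\qquad(L\le\Lambda).\tag{15}$$

Let $x=\xi^{-1}\log N+y$ with $y$ fixed. Lemmas 7.2 and 7.4(a) now show that $\Psi_x(F_n)-\Psi_x(F)\to0$ in probability, and that $\Psi_x(G_n)-\Psi_x(F)\to0$.

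It remains to pass from $Y_t^\circ$ to $Y_t^*$. Both are at most the variable $Y_t^+$ computed from the inflated values $\varepsilon_i+d_i$ and $e^{d_i}A_i$. Put $\Lambda'=\min(\Lambda,\log n)$. Since $A^\xi$ is increasing in the innovation, (7) and (14) give $E^*A_I^\xi\le1+O_P(1/h_n)$. With (12), this yields
$$E^*e^{\Lambda'd_I}\le1+O_P(1/k),\qquad E^*\big[e^{(\Lambda'+\xi)d_I}A_I^\xi\big]\le1+O_P(1/k).$$

Reweight the indices in proportion to $e^{\Lambda'd_i}$. The $s$-th moment of the inflated multiplier still tends to $EA_t^s$, so Lemma 7.6 applies to the reweighted law. For every $\eta>0$,
$$N\,P^*(Y_t^+>x,\ D_t>\eta)\le Ne^{-\Lambda'\eta}E^*\big[e^{\Lambda'D_t};\,Y_t^+>x\big]=O_P(e^{-\Lambda'\eta}).$$
By (13), $P^*(\max_{t\le N}Y_t^*>x)$ therefore lies between $\Psi_{x+\eta}(F_n)-o_P(1)$ and $\Psi_{x-\eta}(F_n)+o_P(1)$.

It follows that $H_N^*$, $H_N^{G_n}$ and $H_N$ have the same continuous limit after centering. Pólya's theorem makes the convergence uniform, and section 7.1 transfers it to $P_{G_n}$.

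*Proof of (b).* Pass to a subsequence with $\log N\ge ch_n$. Under (G.1), take
$$dG_n/dF=1-Kn^{-1/2}\operatorname{sign}(F-\tfrac12).$$
Under (G.2), take $F$ conditioned on $1-F>K/n$. Both sequences are local. In both cases $\liminf_nh_n(1-E_{G_n}A^\xi)$ tends to infinity with $K$.

The variable $A$ has a finite moment of order greater than $\xi$, and $dG_n/dF\le2$. So for any $K'$ we can choose $K$ such that $E_{G_n}A^{\xi+K'/h_n}\le1$ for large $n$. Lemma 7.6 with $k=\infty$ gives
$$1-H_N^{G_n}(\xi^{-1}\log N)\le Ce^{-cK'/\xi},$$
with $C$ free of $K'$. On the other hand, $1-H_N(\xi^{-1}\log N)$ has a positive limit. For large $K'$, the distance $\Delta_n$ is thus bounded away from zero, and (6) applies.

*Proof of (c).* Return to $k=\lceil\log^2n\rceil$, and note that $(1+nU)^{-1/2}\le\delta$. If $N\le k^2$, then $r_n\le(N+k)\bar\delta\le Ck^2/h_n$.

Otherwise choose $x$ with $Ne^{-\xi x}=k^2$. The tail asymptotics and the independence of disjoint windows give $P(M\le x)\le e^{-ck}$. By (15),
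$$r_n\le N\Gamma_x(1)+O(1/n)\le Ck^3/h_n.$$
Now apply Theorem 2.2(a). □

### 7.7 Proof of Theorem 4.1

*Proof.* By Hölder's inequality, the constraint in (5) forces $s_1+s_2\ge\tau$. Equality is possible exactly at $s_1=\tau/\kappa$. Hence $0<\zeta(\tau)<1/2$ for $0<\tau<\kappa$.

Put $\ell=(\lambda^{-1}\log n)^{1/p}$ and $z(y)=-\log\{2U(y)\}/\log n$. Then $P(z(\varepsilon_t)>u)=n^{-u}$, independently of the side of the median on which $\varepsilon_t$ falls. Outside an event of probability $O(1/n)$, all innovations in the $N$ windows have $z\le\tau+2$. We then have, uniformly in $t$,
$$\varepsilon_t=\pm\ell\,z(\varepsilon_t)^{1/p}+o(\ell),\qquad Y_t=\sum_{j<k}c_j\varepsilon_{t-j}+o(\ell).\tag{16}$$
For large fixed $m$, the lags $j\ge m$ contribute an arbitrarily small multiple of $\ell$.

Let $x_\tau=\|c\|_q\tau^{1/p}$, which is the maximum of $\sum|c_j|z_j^{1/p}$ subject to $\sum z_j\le\tau$. Say that a window *realizes* $(z_j)_{j<m}$ if each $\varepsilon_{t-j}$ has $z(\varepsilon_{t-j})\ge z_j$ and lies on the side given by the sign of $c_j$. (If $c_j=0$, use the upper side.) This has probability $2^{-m}n^{-\sum z_j}$. Using $\lfloor N/k\rfloor$ independent windows in one direction, and a union bound in the other, we get for $\tau'<\tau<\tau''$
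$$P(M<\ell x_{\tau'})=O(1/n),\qquad P(M>\ell x_{\tau''})\to0.\tag{17}$$

*Upper bound.* Write $z_j=z(\varepsilon_{t-j})$. By (16) and (17), for any $\tau'<\tau$ and large $m$,
$$r_n\le O(1/n)+\sqrt2\,N\sum_{i<k}E\Big[n^{-(1-z_i)_+/2};\ \sum_{j<m}|c_j|z_j^{1/p}\ge x_{\tau'}\Big].$$
Each expectation involves at most $m+1$ variables, with joint density $n^{-\sum z_j+o(1)}$. Let $s_1$ be the largest of them and $s_2$ the sum of the rest. By rearrangement and Hölder's inequality, $(s_1,s_2)$ satisfies the constraint in (5) for $\tau'$. Each expectation is therefore at most $n^{-\tau'-\zeta(\tau')+o(1)}$. The function $\zeta$ is continuous, so letting $\tau'\uparrow\tau$ gives $r_n\le n^{-\zeta(\tau)+o(1)}$.

*Lower bound.* Let $\tau<\kappa$, and let $(s_1,s_2)$ minimize (5). The feasible set is convex and $\tau/\kappa<1$, so we may take $s_1\le1$. Since $\zeta(\tau)<1/2$, we have $s_1>0$ and $s_2<\tau$.

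For small $\eta>0$, choose a finite vector $(z_j)$ whose entry at the largest $|c_j|$ is at least $s_1$, and which satisfies
$$\sum z_j\le s_1+s_2+\eta,\qquad\sum|c_j|z_j^{1/p}>x_{\tau''}$$
for some $\tau''>\tau$. Pad it with zeros so that $m$ is large. Mark the innovations with $z\ge s_1$, so that $\pi=n^{-s_1}$. The windows that realize this vector give
$$P(M^1>\ell x_{\tau''})\ge n^{\tau-s_1-s_2-\eta-o(1)}.$$
By (17) and the first claim of Lemma 7.5, $P_G(M\le\ell x_{\tau''})\to1$. The term $6k\pi$ is of smaller order than the displayed bound, because $s_2+\eta<\tau$. So Lemma 7.5 gives the same lower bound for $P(M^1>M^0)$. On that event $V_n\le n^{1-s_1}$, and hence $r_n\ge n^{-\zeta(\tau)-\eta-o(1)}$.

*The case $\tau>\kappa$.* If $V_n>1$, then all $z_j\le1$ in the maximizing window. Since $\tau/\kappa>1$, there is $c>0$ such that $s_1\le1$ and the constraint for $\tau'$ force $s_1+s_2\ge\tau+c$, for all $\tau'$ near $\tau$. A union bound gives $P(V_n>1)\to0$, and Theorem 2.1 applies. □

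### 7.8 Proof of Theorem 4.2

*Proof.* By passing to subsequences we may assume $N\asymp n$. If $a\ne0$, then $\kappa>1$ and Theorem 4.1 applies, so let $a=0$.

By (16) and (17), with probability tending to one, $\varepsilon_T$ is in the upper tail and $z(\varepsilon_T)\ge1/2$. Fix $K$. The probability that an innovation with $nU\le K$ lies within $k$ positions of another one with $z\ge1/2$ is $O(kn^{-1/2})$. It therefore suffices to show that $P(n\{1-F(\varepsilon_T)\}\le K)\to0$.

Take $K'>K$, and let $\mathcal I$ be the set of times $1\le t\le N$ with $n\{1-F(\varepsilon_t)\}\le K'$. This set has size $O_P(1)$. Its members are more than $k$ apart with probability tending to one.

Condition on such a set. The $\varepsilon_t$, $t\in\mathcal I$, are iid, and the tail assumption puts them within $o_P(1)$ of each other. They are independent of the variables $Y_t-\varepsilon_t$, $t\in\mathcal I$. Those converge jointly to independent copies of $g(X_0)$, whose law is continuous because $g$ is strictly monotone.

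With probability tending to one, the largest $Y_t$ in $\mathcal I$ is therefore the one with the largest $Y_t-\varepsilon_t$. Its innovation satisfies $n(1-F)\le K$ with probability $K/K'$. Letting $K'\to\infty$ proves (ii) of Theorem 2.1. □
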